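# Loss-Adaptive Broadcast Gossip: Convergence under Detailed Balance, Arbitrary Dynamics Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptation-diffusion algorithm with broadcast gossip when each agent sets its transmission probability from its own current loss. The network and the transmission rules are given, and we ask whether the algorithm still minimizes anything.

If the mean protocol satisfies detailed balance on every link of every adaptive agent, the estimates converge to the critical set of an explicit potential. In every other case, there are strongly convex quadratic costs in the plane for which, with probability one, the agents reach agreement but never converge. Moreover, suitable strongly convex costs then make the consensus follow any prescribed smooth flow, to any accuracy and from every initial point. One adaptive agent among three is enough, and double stochasticity in expectation does not prevent the failure.

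## I. INTRODUCTION

Diffusion algorithms let $N$ agents with private costs $f_i:\mathbb R^d\to\mathbb R$ search for a common parameter by alternating gradient steps and local averages [1], [2]. Their broadcast versions [3], [4] need no acknowledgment from the receivers. We consider the following version, in which agent $i$ holds an estimate $\theta_{n,i}\in\mathbb R^d$.

`[Local step]` With step size $\gamma_n$ and noise $\xi_{n,i}$, each agent computes
$$\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_n\big(-\nabla f_i(\theta_{n-1,i})+\xi_{n,i}\big).\tag{1}$$

`[Gossip step]` An agent $j$ wakes up uniformly at random and transmits with probability $r_j(f_j(\theta_{n-1,j}))$. If it transmits, each agent sets
$$\theta_{n,i}=\tilde\theta_{n,i}+\beta_n(i,j)\,(\tilde\theta_{n,j}-\tilde\theta_{n,i}),\tag{2}$$
where $\beta_n(i,j)\in[0,1]$ vanishes when $i$ does not hear $j$. Otherwise $\theta_{n,i}=\tilde\theta_{n,i}$ for all $i$.

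The gossip step is a multiplication by a row-stochastic matrix $W_n$. We call $r_j$ the *rule* of agent $j$. An increasing rule saves transmissions when the current estimate suits the agent, and spends them when it does not. It is a decentralized counterpart of loss-based client selection [6].

**Constant rules.** Morral, Bianchi and Fort [1] showed that an i.i.d. protocol leads to the critical points of $\sum_i v_if_i$, where $v$ is the left Perron vector of $\mathbb E W_1$. Stanković, Ilić and Stanković [5] showed how to choose fixed broadcast rates on a digraph to obtain given weights. In these settings the protocol can shift the objective, but there always is an objective.

**State-dependent protocols.** The general theorem of [1] allows the law of $W_n$ to depend on the estimates. It assumes, however, that the mean field has a Lyapunov function (Assumption 8 there). The state-dependent schemes of [7], [8] use doubly stochastic matrices, so their Perron vector cannot move. Methods for time-varying digraphs [9], [10] remove the influence of the weights with auxiliary variables. None of these results decides whether (1)–(2) converges, even for quadratic costs. On which networks can agents safely adapt their rates to their losses, and what can happen on the others?

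Other causes of non-convergence are known: loss of communication [7], primal-dual dynamics on digraphs [11], and multiple local steps [12]. None is present here. The role of symmetry or integrability in excluding cycles has precedents in reinforced random walks [13] and evolutionary games [14]. Realizing arbitrary dynamics within a seemingly tame class goes back to Smale [15]; see also [16].

**Contributions.**

1. We give a necessary and sufficient condition on the network and the rules for convergence on all strongly convex problems.
2. Under this condition we identify the potential that the algorithm descends, without assuming convexity.
3. Whenever the condition fails, we prove almost sure non-convergence for some quadratic costs in dimension two.
4. For each such protocol, we show that strongly convex costs reproduce any smooth flow on a ball, approximately and with probability one.

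Section II states the criterion. Section III reduces the algorithm to its mean field, and Section IV treats arbitrary dynamics. Remarks and an explicit example follow. Most proofs are in the appendices.

*Notations:* "Smooth" means $C^\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\mathcal F_n$ for the history up to time $n$. Positive constants $C,c_0$ may change from line to line. An *entire orbit* of a vector field is a solution defined for all $t\in\mathbb R$. A zero is *unstable hyperbolic* if the Jacobian there has no eigenvalue on the imaginary axis and at least one with positive real part.

## II. DISTRIBUTED OPTIMIZATION WITH ADAPTIVE BROADCASTS

### A. Framework

**Assumption 1.**

1. $N\ge2$. The matrices $\beta_n$ are i.i.d., with entries in $[0,1]$ and zero diagonal. Their mean $B=(b_{ij})$ is irreducible.
2. Each rule $r_i:\mathbb R\to[\underline r,1]$, where $\underline r>0$, is smooth and non-decreasing, and $r_i'(s)\to0$ as $|s|\to\infty$.

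Random weights allow for packet losses. An agent is *adaptive* if its rule is not constant. We set $\bar p_i=\lim_{s\to+\infty}r_i(s)$.

**Assumption 2.** Each $f_i$ is smooth with bounded Hessian, and $x^\top\nabla f_i(x)\ge\mu|x|^2-C$ for some $\mu>0$.

**Assumption 3.**

1. $\gamma_n=\gamma_\star n^{-a}$ with $\gamma_\star>0$ and $a\in(1/2,1]$. The initial estimates are deterministic.
2. The $\xi_{n,i}$ are i.i.d., centered and bounded, with positive definite covariance $\Sigma$.
3. The noises, the wake-ups, the matrices $\beta_n$ and the uniform variables used to decide on transmissions are mutually independent.

These assumptions hold throughout. In particular, all costs constructed below satisfy Assumption 2.

For $p\in(0,\infty)^N$, let $Q(p)$ have off-diagonal entries $b_{ij}p_j$ and zero row sums. When the transmission probabilities are $p$, the mean gossip matrix is $I+Q(p)/N$. Let $v(p)$ be the probability vector with $v(p)^\top Q(p)=0$. By irreducibility it is unique, positive and smooth in $p$. The mean field is
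$$h(x)=-\sum_i v_i(p(x))\,\nabla f_i(x),\qquad p(x)=\big(r_i(f_i(x))\big)_{i\le N}.\tag{3}$$

### B. Results

Put $F_{ij}(p)=v_i(p)\,b_{ij}\,p_j$. We call agent $j$ *reciprocal at $p$* if detailed balance holds on all its links:
$$F_{ij}(p)=F_{ji}(p)\quad\text{for all } i.\tag{4}$$
The *protocol is reciprocal* if every adaptive agent is reciprocal at $\bar p$. This can be checked by solving one linear system, and it does not involve the costs.

The first lemma shows that an agent is reciprocal exactly when changing its rate leaves the relative weights of the other agents unchanged.

**Lemma 1.** *Let $p,p'\in(0,\infty)^N$.*

1. *If all agents of a set $S$ are reciprocal at $p$, and $p'=p$ outside $S$, then $v(p')$ is proportional to $(v_i(p)\,p_i'/p_i)_i$.*
2. *If $p'$ differs from $p$ exactly in coordinate $j$, and $(v_i(p'))_{i\ne j}$ is proportional to $(v_i(p))_{i\ne j}$, then $j$ is reciprocal at $p$.*

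Whatever the protocol, the agents reach a consensus almost surely (Lemma 2 below). Hence the sequences $(\theta_{n,i})_n$ share one set of limit points, denoted by $\mathcal L$.

**Theorem 1.** *Suppose that the protocol is reciprocal, and define*
$$V(x)=\sum_i\frac{v_i(\bar p)}{\bar p_i}\,R_i(f_i(x)),\qquad R_i(s)=\int_0^s r_i .\tag{5}$$
*Almost surely, $\mathcal L$ is a connected set of critical points of $V$. If the $f_i$ are strongly convex, so is $V$, and all estimates converge to its minimizer.*

For a common rule that is exponential on the relevant range of losses, (5) is a weighted form of the tilted objective of [17].

**Theorem 2.** *Suppose that the protocol is not reciprocal. There is a non-empty open set of $N$-tuples of strongly convex quadratic costs on $\mathbb R^2$ with the following property. For every initial point, step size and noise allowed by Assumption 3, $\mathcal L$ is almost surely a union of non-constant periodic orbits of $h$.*

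The proofs are in Appendix A. Together the two theorems give the criterion.

**Corollary 1.** *The following are equivalent.*

1. *The protocol is reciprocal.*
2. *For all $d$ and all strongly convex costs, the estimates converge almost surely.*
3. *For all strongly convex quadratic costs on $\mathbb R^2$, the estimates converge with positive probability.*

### C. Success and Failure on Particular Networks

***Scenario 1.*** *All agents are adaptive.*

By Kolmogorov's criterion [18], the protocol is reciprocal if and only if the product of the $b_{ij}$ around every cycle is the same in both directions. The factors $\bar p_j$ cancel in this comparison. Symmetric networks and trees are therefore safe. For standard broadcast gossip, where $b_{ij}\in\{0,\beta\}$, convergence on all strongly convex problems holds if and only if the graph is undirected.

***Scenario 2.*** *A single agent is adaptive.*

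Take three agents with equal weights on all six directed links, and lower the reception probability of one link by any amount. Kolmogorov's criterion fails. The net flow $F_{ij}-F_{ji}$ is then a non-zero circulation around the triangle, so no agent is reciprocal. Theorem 2 applies as soon as one of the three rules is not constant.

These sizes are minimal. Two agents are always reciprocal, and for $d=1$ the field $h$ is always a gradient.

### D. A Modified Algorithm with Adaptive Reception

A potential of the form (5) can be obtained on any network by moving the adaptation to the receivers. Let every agent transmit when it wakes up, and let receiver $i$ multiply $\beta_n(i,j)$ by $\underline r/r_i(f_i(\theta_{n-1,i}))$.

This multiplies row $i$ of $Q(\mathbf 1)$ by the same factor. The Perron vector thus becomes proportional to $(v_i(\mathbf 1)\,r_i(f_i))_i$. The proofs of Section III apply with different constants, so the conclusion of Theorem 1 holds with $V=\sum_i v_i(\mathbf 1)R_i(f_i)$. This variant saves no transmissions.

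## III. CONVERGENCE ANALYSIS

Reciprocity is not assumed in this section.

### A. Disagreement Vector

Let $\Delta_n=\max_{i,k}|\theta_{n,i}-\theta_{n,k}|$.

**Lemma 2.** *The estimates are bounded by a deterministic constant. For every $q\ge1$, $\|\Delta_n\|_q\le C_q\gamma_n$. In particular, $\Delta_n\to0$ almost surely.*

### B. Average Vector

We average with the current Perron weights:
$$\pi_n=v\big((r_i(f_i(\theta_{n,i})))_i\big),\qquad x_n=\sum_i\pi_{n,i}\theta_{n,i}.$$

**Lemma 3.** *We have*
$$x_n=x_{n-1}+\gamma_nh(x_{n-1})+\gamma_ne_n+\rho_n,\tag{6}$$
*where $\mathbb E[e_n|\mathcal F_{n-1}]=0$ and $\mathbb E[e_ne_n^\top|\mathcal F_{n-1}]\succeq\Sigma/N$. For all $q\ge1$, $\|e_n\|_q\le C_q$ and $\|\rho_n\|_q\le C_q\gamma_n^2$.*

Both lemmas are proved in Appendix B. The next one is of the type due to Pemantle [21] and to Brandière and Duflo [22]. Our noise $e_n$ contains the normalized disagreement, so its conditional moments need not be bounded along a path. We therefore give a proof in Appendix C.

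**Lemma 4.** *If $o$ is an unstable hyperbolic zero of $h$, then $\mathbb P(x_n\to o)=0$.*

### C. Main Convergence Result

Let $G$ be a smooth vector field. A *trapping region* for $G$ is a compact set $\mathcal K$ defined, within some open neighborhood, by finitely many smooth inequalities $\psi_l\le0$, with $\nabla\psi_l^\top G<0$ on $\mathcal K\cap\{\psi_l=0\}$. The flow maps such a set into its interior at all positive times.

Let $I(G)$ be the union of the bounded entire orbits that do not meet $\mathcal K$. We say that $\mathcal K$ *captures* $G$ if it is a trapping region and $I(G)$ is either empty or a single unstable hyperbolic zero. This property is preserved by diffeomorphisms, and by multiplication of $G$ by a smooth positive function.

*A planar instance.* Suppose that $d=2$, that $x^\top G(x)\le-1$ for large $|x|$, and that $G$ has a single zero, at which both eigenvalues have positive real part. Take a large closed disc and remove a small open ellipse around the zero, namely a sublevel set of a quadratic Lyapunov function for $-G$. The remaining set captures $G$. Indeed, bounded entire orbits lie in the disc, and only the zero stays in the ellipse forever.

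We use the following facts. Suppose that $(x_n)$ is bounded and satisfies (6), and that $\sum_n(\gamma_ne_n+\rho_n)$ converges.

- **(F1)** For each $T$, the distance between $x_k$ and the solution of $\dot x=h(x)$ started at $x_n$, taken at time $\gamma_{n+1}+\dots+\gamma_k\le T$, tends to zero uniformly in $k$ as $n\to\infty$. The limit set of $(x_n)$ is compact, connected, invariant and internally chain transitive [19, Prop. 4.1, Thm. 5.7].
- **(F2)** Suppose that the zero set of $h$ is compact, that $V$ decreases strictly along all other orbits, and that the image of the zero set under $V$ has empty interior. Then every internally chain transitive set consists of zeros [19, Prop. 6.4].
- **(F3)** An internally chain transitive set that meets a trapping region lies in its interior [19, Lemma 5.2, Cor. 5.4].
- **(F4)** For a planar flow with isolated equilibria, an internally chain transitive set containing no equilibrium is a union of periodic orbits [20].

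**Proposition 1.** *Almost surely, $\mathcal L$ is connected and the following hold.*

1. *If $h$ is the product of $-\nabla V$ and a positive function, with $V$ smooth, then $\nabla V=0$ on $\mathcal L$.*
2. *If a given set $\mathcal K$ captures $h$, then $\mathcal L\subset\operatorname{int}\mathcal K$.*
3. *If, in addition to the hypothesis of item 2, $d=2$ and $h$ has no zero in $\mathcal K$, then $\mathcal L$ is a union of non-constant periodic orbits.*

*Proof.* By Lemma 2, $\mathcal L$ is the limit set of $(x_n)$. By Lemma 3, the martingale $\sum\gamma_ne_n$ is bounded in $L^2$ and $\mathbb E\sum|\rho_n|<\infty$. So (F1) applies.

Assumption 2 makes the zero set of $h$ compact, and item 1 follows from (F2) and Sard's theorem.

If $\mathcal L$ misses $\mathcal K$, invariance gives $\mathcal L\subset I(h)$, an event of probability zero by Lemma 4. Item 2 now follows from (F3). In item 3 the field $h$ has at most one zero, so (F4) applies. ∎

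## IV. ARBITRARY DYNAMICS

In this section the protocol is not reciprocal. We fix an adaptive agent $j$ that violates (4) at $\bar p$, and put $\tau(x)=1-v_j(p(x))$. This function lies between two positive constants. Dividing $h$ by $\tau$ changes only the speed along the orbits.

### A. Main Result

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{2m}$. Let $X$ be a smooth vector field on $\mathbb R^{2m}$ with $\zeta^\top X(\zeta)<0$ for $|\zeta|=1$, and let $X^t$ be its flow. Any smooth field on a smaller ball extends to such an $X$. An odd dimension is handled by adding a contracting coordinate.

On $\mathcal M=\mathbb B\times(\mathbb R/2\pi\mathbb Z)\times[\tfrac12,2]\times[-1,1]$, consider the field
$$\hat X(\zeta,\varphi,\varrho,u)=\big(\epsilon X(\zeta),\ 1,\ \epsilon\varrho(1-\varrho^2),\ -\lambda u\big).\tag{7}$$
It is the product of the target flow, a rotation and two stable coordinates.

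**Theorem 3.** *For every such $X$ there are $\epsilon,\lambda>0$ with the following property. For all $\eta,T>0$ there exist strongly convex costs on $\mathbb R^{2m+3}$, a compact set $\mathcal K$ and a diffeomorphism $\Pi:\mathcal K\to\mathcal M$ such that:*

1. *$\Pi$ carries $h/\tau$ to a field within $\eta$ of $\hat X$ in the $C^1$ norm.*
2. *For every initial point, step size and noise allowed by Assumption 3, almost surely $\theta_{n,i}\in\mathcal K$ for all $i$ and all large $n$.*
3. *Let $\zeta_n$ be the $\mathbb B$-component of $\Pi(\theta_{n,1})$, and let $t_n=\epsilon\sum_{k\le n}\gamma_k\tau(\theta_{k-1,1})$. Almost surely,*
$$\limsup_{n\to\infty}\ \max_{k\ge n:\ t_k-t_n\le T}\big|\zeta_k-X^{t_k-t_n}(\zeta_n)\big|\le\eta .$$

Only the costs depend on $X$. For example, the three agents of Scenario 2 can be made to track the Lorenz system in this sense, with their network and rules unchanged.

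### B. Mean Fields Produced by One Non-Reciprocal Agent

The proof rests on two statements, both established in Appendix D.

**Lemma 5.** *Suppose that $\mathcal K$ captures $G$, that smooth fields $G_l$ converge to $G$ in $C^1$ on compact sets, and that the bounded entire orbits of all the $G_l$ lie in one ball. Then $\mathcal K$ captures $G_l$ for large $l$.*

**Proposition 2.** *There is a smooth function $\sigma:\mathbb R\to\mathbb R$, depending only on the protocol, with $\sigma$ and $\sigma'$ bounded, $\sigma(0)=0$ and $\sigma'(0)\ne0$, for which the following holds. Let $\Phi$ be smooth and strongly convex with bounded Hessian, let $c,g\in\mathbb R^d$, and suppose that $\mathcal K$ captures*
$$G(x)=-\nabla\Phi(x)+\sigma(c^\top x)\,g .\tag{8}$$
*For every $\eta>0$ there are $\delta>0$ and strongly convex costs such that the field $x\mapsto\delta\,(h/\tau)(x/\delta)$ is captured by $\mathcal K$ and is within $\eta$ of $G$ in $C^1(\mathcal K)$. The costs are quadratic if $\Phi$ is.*

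In the construction, the loss of agent $j$ measures $c^\top x$, and its transmissions shift weight among the other agents. This adds one scalar feedback loop to a convex gradient flow. Appendix E shows that one such loop is enough for Theorem 3: each complex coordinate of $X$ is carried by its own frequency.

## V. CONCLUDING REMARKS

1. **Agreement is no evidence of convergence.** The disagreement is $O(\gamma_n)$ in every $L^q$, for all protocols. The failure takes place entirely within the consensus space.

2. **Detailed balance is the relevant symmetry.** For constant rules, double stochasticity in expectation gives the correct limit [1]. With adaptive rules, it may hold at the optimum while the optimum repels the iterates (Section VI).

3. **Transmission and reception behave differently.** Adapting reception weights always yields a potential. Adapting transmission rates does so for all costs only under (4).

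4. **The failure results are worst-case statements.** Theorems 2 and 3 cover every violation of (4), however small, and their costs are badly scaled. Theorem 3 gives an approximation and not an exact conjugacy. On a one-way ring, ordinary costs already fail, as we now show.

## VI. AN EXPLICIT EXAMPLE

Take a directed ring with $N\ge5$, where $b_{i,i+1}=\beta$ with indices modulo $N$ and all other weights vanish. Let
$$f_i(x)=\tfrac12|x-\alpha_i|^2,\qquad\alpha_i=\big(\cos\tfrac{2\pi i}N,\ \sin\tfrac{2\pi i}N\big).$$
All agents use one rule $r$. Let $\kappa=r'(\frac12)/(2r(\frac12))$ be its elasticity at $\frac12$. The origin minimizes $\sum_if_i$, and the mean gossip matrix is doubly stochastic there.

**Proposition 3.** *If $\kappa\cos(2\pi/N)>1$, then $\mathcal L$ is almost surely a union of non-constant periodic orbits.*

*Proof.* Here $v_i(p)$ is proportional to $1/p_{i+1}$. With $\mathsf R$ the rotation by $-2\pi/N$, this gives
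$$h(x)=\mathsf R\,\bar\alpha(x)-x,\qquad \bar\alpha(x)=\frac{\sum_i\alpha_i/p_i(x)}{\sum_i1/p_i(x)} .$$
We have $r(\frac12)/p_i(x)=1+2\kappa\alpha_i^\top x+O(|x|^2)$ and $\sum_i\alpha_i\alpha_i^\top=\frac N2I$. Hence $Dh(0)=\kappa\mathsf R-I$, whose eigenvalues have positive real part.

Let $x\ne0$. It lies in a closed sector of angle $\pi/N$ bounded by two symmetry axes of the polygon. For either axis, a vertex on the same side as the sector is at least as close to $x$ as its mirror image, so its weight $1/p_i(x)$ is at least as large. Thus $\bar\alpha(x)$ lies in the same sector as $x$. The image of this sector under $\mathsf R$ meets it only at the origin, so $h(x)\ne0$.

The planar instance of Section III-C and Proposition 1 now apply. ∎

For instance, if $r(s)=s^2$ near $s=\frac12$, the algorithm fails on every directed ring with $N\ge7$. With a common constant rule, or with symmetric two-way links, Theorem 1 and rotational symmetry give convergence to the origin.

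## APPENDIX A. PROOFS OF LEMMA 1 AND THEOREMS 1 AND 2

*Proof of Lemma 1.* Write $v=v(p)$, $F=F(p)$ and $t_i=p'_i/p_i$. The equation $v^\top Q(p)=0$ reads $\sum_i(F_{ik}-F_{ki})=0$ for all $k$.

1) Put $u_i=t_iv_i$. Then
$$(u^\top Q(p'))_k=\sum_it_it_k(F_{ik}-F_{ki}).$$
In each term, either $t_it_k=1$ or $F_{ik}=F_{ki}$. The sum is therefore zero.

2) Let $u$ be the multiple of $v(p')$ with $u_i=v_i$ for $i\ne j$. Subtracting the two stationarity equations at $i\neq j$ gives
$$(u_j/v_j-1)F_{ji}=(t_j-1)F_{ij}.$$
Sum over $i$ and use $\sum_iF_{ji}=\sum_iF_{ij}>0$. This yields $u_j/v_j=t_j\ne1$, and (4) follows. ∎

*Proof of Theorem 1.* The vectors $p(x)$ and $\bar p$ agree at all non-adaptive agents. By Lemma 1, $v_i(p(x))$ is proportional to $v_i(\bar p)\,r_i(f_i(x))/\bar p_i$. So $h$ is the product of $-\nabla V$ and a positive function, and Proposition 1 applies. The last assertion follows from
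$$\nabla^2(R_i\circ f_i)=r_i(f_i)\nabla^2f_i+r_i'(f_i)\nabla f_i\nabla f_i^\top\succeq\underline r\,\nabla^2f_i ,$$
which holds for convex $f_i$. ∎

*Proof of Theorem 2.* In (8), take $\Phi(x)=\frac12x^\top Hx$ with
$$H=\operatorname{diag}(1,2),\qquad c=(-1,1)^\top,\qquad g=\frac4{\sigma'(0)}(1,2)^\top .$$
A zero of $G$ satisfies $x=\sigma(c^\top x)H^{-1}g$. Since $c^\top H^{-1}g=0$, this forces $c^\top x=0$ and then $x=0$. The matrix
$$DG(0)=\begin{pmatrix}-5&4\\-8&6\end{pmatrix}$$
has trace $1$ and determinant $2$. By the planar instance, $G$ is captured by a set containing no zero.

Proposition 2, with $\eta$ small, gives quadratic costs whose mean field has the same property. By Lemma 5, so does the mean field of all nearby quadratic costs. Item 3 of Proposition 1 concludes the proof. ∎

## APPENDIX B. PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* The noise is bounded and the gradients grow at most linearly. By Assumption 2, for all $n$ beyond a deterministic index,
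$$|\tilde\theta_{n,i}|^2\le(1-\mu\gamma_n)|\theta_{n-1,i}|^2+C\gamma_n .$$
Gossip does not increase the largest norm, so the estimates are bounded. Each local step therefore moves an estimate by at most $C\gamma_n$.

Let $2\epsilon_0$ be the smallest positive entry of $B$. If $b_{ij}>0$, then $\mathbb P(\beta_n(i,j)\ge\epsilon_0)\ge\epsilon_0$. By irreducibility, order the agents as $i_1,\dots,i_N$ so that for each $l\ge2$ there is $j_l\in\{i_1,\dots,i_{l-1}\}$ with $b_{i_lj_l}>0$.

Let $E_n$ be the event that, for $l=2,\dots,N$, agent $j_l$ transmits at time $n+l-1$ and $i_l$ gives it weight at least $\epsilon_0$. Then $\mathbb P(E_n|\mathcal F_n)\ge(\underline r\epsilon_0/N)^{N-1}$.

On $E_n$, induction on $l$ shows that rows $i_1,\dots,i_l$ of $W_{n+l-1}\cdots W_{n+1}$ have entries at least $\epsilon_0^{l-1}$ in column $i_1$. Consequently
$$\Delta_{n+N-1}\le(1-\epsilon_0^{N-1}\mathbb 1_{E_n})\Delta_n+C\gamma_n .$$
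It follows that $\|\Delta_{n+N-1}\|_q\le a_q\|\Delta_n\|_q+C\gamma_n$ with $a_q<1$. Since $\gamma_{n+1}/\gamma_n\to1$, the ratio $\|\Delta_n\|_q/\gamma_n$ is bounded. Finally $\mathbb E\sum\Delta_n^2<\infty$, so $\Delta_n\to0$ almost surely. ∎

*Proof of Lemma 3.* Put $D_n=\gamma_n+\Delta_{n-1}$, so that $\|D_n\|_q\le C_q\gamma_n$. All the points $\theta_{n-1,i}$ and $\theta_{n,i}$ lie within $CD_n$ of $x_{n-1}$. Define
$$x_n'=\sum_i\pi_{n-1,i}\theta_{n,i},\qquad\gamma_ne_n=x_n'-\mathbb E[x_n'|\mathcal F_{n-1}].$$
Then $|\gamma_ne_n|\le CD_n$.

Given $\mathcal F_{n-1}$, the matrix $W_n$ is independent of the noise, and $\pi_{n-1}$ is the left Perron vector of its mean. Hence
$$\mathbb E[x_n'|\mathcal F_{n-1}]=x_{n-1}-\gamma_n\sum_i\pi_{n-1,i}\nabla f_i(\theta_{n-1,i})=x_{n-1}+\gamma_nh(x_{n-1})+O(D_n^2).$$
Since $|\pi_n-\pi_{n-1}|\le CD_n$, we also have
$$x_n-x_n'=\sum_i(\pi_{n,i}-\pi_{n-1,i})(\theta_{n,i}-x_{n-1})=O(D_n^2).$$
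This proves (6) and the moment bounds.

Given $\mathcal F_{n-1}$ and $W_n$, the covariance of $e_n$ is $|W_n^\top\pi_{n-1}|^2\,\Sigma$. This is at least $\Sigma/N$ because $W_n^\top\pi_{n-1}$ is a probability vector. Averaging over $W_n$ gives the lower bound. ∎

## APPENDIX C. PROOF OF LEMMA 4

Split $x-o=(x^s,x^u)$ along the stable and unstable subspaces of $Dh(o)$. Choose coordinates in which the unstable block has positive definite symmetric part. The local stable manifold is a smooth graph $x^u=\psi(x^s)$ with $\psi(0)=0$ and $D\psi(0)=0$. Set $U(x)=x^u-\psi(x^s)$ near $o$, and extend $U$ to a smooth map with compact support.

Near $o$, the map $DU\,h$ vanishes where $U$ does. Hence $DU\,h=M(x)U$, where $M$ is continuous and $M(o)$ is the unstable block. On a small closed ball $\mathcal O$ around $o$, we therefore have $U^\top DU\,h\ge0$ and $DU\neq0$.

Put $u_k=U(x_k)$ and $\tilde e_k=DU(x_{k-1})e_k$. Taylor's formula and Lemma 3 give
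$$u_k=u_{k-1}+\gamma_k(DU\,h)(x_{k-1})+\gamma_k\tilde e_k+\tilde\rho_k,\qquad\|\tilde\rho_k\|_4\le C\gamma_k^2 .$$
Write $\hat u=u/|u|$, with $\hat 0=0$. On the event $\{x_{k-1}\in\mathcal O\}$,
$$|u_k|\ge|u_{k-1}|+\gamma_k\hat u_{k-1}^\top\tilde e_k-|\tilde\rho_k|,\tag{9}$$
$$\mathbb E\big[|u_k|^2-|u_{k-1}|^2\,\big|\,\mathcal F_{k-1}\big]\ge c_0\gamma_k^2-\mathbb E\big[2|u_{k-1}||\tilde\rho_k|+|\tilde\rho_k|^2\,\big|\,\mathcal F_{k-1}\big].\tag{10}$$
Inequality (9) follows from convexity of the norm. For (10), expand the square, then use $|y+z|^2\ge\frac12|y|^2-|z|^2$ and the covariance bound of Lemma 3.

Let $s_n^2=\sum_{k>n}\gamma_k^2$. Then $s_n\to0$ and $\gamma_n=o(s_n)$. Define
$$S_n=2\sup_{l>n}\Big|\sum_{k=n+1}^l\gamma_k\hat u_{k-1}^\top\tilde e_k\Big|+\sum_{k>n}|\tilde\rho_k|,\qquad J_n=\sup_{k>n}|u_k-u_{k-1}| .$$
The Burkholder–Davis–Gundy inequality gives $\|S_n\|_4\le Cs_n$. Moreover $\mathbb EJ_n^2\le C(\sum_{k>n}\gamma_k^4)^{1/2}=o(s_n^2)$.

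Let $\Gamma=\{x_k\to o\}$ and $\Gamma_n=\Gamma\cap\{x_k\in\mathcal O\text{ for all }k\ge n\}$. On $\Gamma_n$, summing (9) from $l+1$ to infinity gives $|u_l|\le S_n$ for all $l\ge n$.

Fix $K>0$. Let $T_n$ be the first $k\ge n$ with $x_k\notin\mathcal O$ or $|u_k|>Ks_n$. Let $A_n=\{\mathbb P(\Gamma|\mathcal F_n)>\frac12\}$. By Lévy's zero-one law, $\mathbb P(A_n\triangle\Gamma_n)\to0$. Markov's inequality for $S_n$ then yields
$$\mathbb P(A_n,\ T_n<\infty)\le CK^{-4}+o(1),\tag{11}$$
with $C$ independent of $K$.

We bound $m_l=\mathbb E[\mathbb 1_{A_n\cap\{T_n>n\}}|u_{T_n\wedge l}|^2]$ from both sides. Summing (10) over $n<k\le T_n\wedge l$ and using (11),
$$\liminf_{l\to\infty} m_l\ge c_0s_n^2\big(\mathbb P(\Gamma)-CK^{-4}-o(1)\big)-CKs_n^3-Cs_n^4 .$$
On the other hand, $|u_{T_n\wedge l}|\le Ks_n+J_n$ on $\{T_n>n\}$, and $u_{T_n\wedge l}\to0$ on $\Gamma\cap\{T_n=\infty\}$. By the reverse Fatou lemma and (11),
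$$\limsup_{l\to\infty} m_l\le2K^2s_n^2\big(CK^{-4}+o(1)\big)+o(s_n^2).$$
Divide by $s_n^2$, let $n\to\infty$, and then let $K\to\infty$. This gives $\mathbb P(\Gamma)=0$. ∎

## APPENDIX D. PROOFS OF LEMMA 5 AND PROPOSITION 2

*Proof of Lemma 5.* The trapping inequalities are strict, so they hold for $G_l$ when $l$ is large.

By the Arzelà–Ascoli theorem, any accumulation point of a sequence $y_l\in I(G_l)$ lies on a bounded entire orbit of $G$ that misses $\operatorname{int}\mathcal K$. Such an orbit misses $\mathcal K$, so the point belongs to $I(G)$. If $I(G)$ is empty, so is $I(G_l)$ for large $l$. Otherwise $I(G)=\{o\}$, and $I(G_l)$ eventually lies in any given ball around $o$.

By hyperbolicity there is a symmetric matrix $P$ with $P\,DG(o)+DG(o)^\top P\succ0$. Take the ball small and $l$ large. Let $z$ be the difference of two entire solutions of $G_l$ in this ball, and put $\psi=z^\top Pz$. Then
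$$\dot\psi\ge c_0|z|^2\ge c_0|\psi|/\|P\| .$$
A bounded function on $\mathbb R$ with this property is identically zero, so $z\equiv0$.

Hence $I(G_l)$ has at most one point. Such a point is a zero of $G_l$, and it is unstable hyperbolic by continuity of the spectrum. ∎

*Proof of Proposition 2.* Let $p^s$ be $\bar p$ with its $j$th coordinate replaced by $r_j(s)$. We have $p^s\ne\bar p$ for some $s$, and $p^s\to\bar p$ as $s\to+\infty$. By item 2 of Lemma 1, there is $k\ne j$ for which
$$q(s)=\frac{v_k(p^s)}{1-v_j(p^s)}$$
is not constant. Choose $s_0$ with $q'(s_0)\ne0$, and put $\sigma(s)=q(s_0+s)-q(s_0)$. By Assumption 1, $\sigma$ and $\sigma'$ are bounded.

For $\delta\in(0,1)$, write $x=\delta\theta$ and define
$$f_j(\theta)=s_0+c^\top x+\delta|x|^2,$$
$$f_i(\theta)=M_\delta+\delta^{-2}\big[\Phi(x)-(\mathbb 1_{i=k}-q(s_0))\,g^\top x\big]\qquad(i\ne j).$$
These costs are strongly convex with bounded Hessians. Choose $M_\delta$ so large that $|r_i-\bar p_i|+|r_i'|\le\delta^3$ on the range of $f_i$, for all $i\ne j$. As $\delta\to0$, the map $x\mapsto p(x/\delta)$ then converges to $x\mapsto p^{s_0+c^\top x}$ in $C^1$ on compact sets.

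Substituting in (3), with $v=v(p(x/\delta))$, gives
$$G_\delta(x):=\delta\,\frac h\tau\Big(\frac x\delta\Big)=-\nabla\Phi(x)+\Big(\frac{v_k}{1-v_j}-q(s_0)\Big)g-\frac{\delta^2v_j}{1-v_j}(c+2\delta x).$$
So $G_\delta\to G$ in $C^1$ on compact sets. Also $x^\top G_\delta(x)\le-c_0|x|^2+C|x|$ uniformly in $\delta$, which confines all bounded entire orbits to one ball. Lemma 5 completes the proof. ∎

## APPENDIX E. PROOF OF THEOREM 3

### A. Encoding the Target in a Bank of Oscillators

Identify $\mathbb R^{2m}$ with $\mathbb C^m$. Modify $X$ outside $\mathbb B$ so that $\zeta^\top X(\zeta)<0$ for $|\zeta|\ge1$ and $X(\zeta)=-\zeta$ for $|\zeta|\ge2$.

Let $z=(z_0,\dots,z_m)\in\mathbb C^{m+1}\cong\mathbb R^D$, where $D=2m+2$. Put
$$\omega_k=100^k,\qquad(\Omega z)_k=\mathrm i\,\omega_kz_k,\qquad g_k=\sqrt{3\omega_k},\qquad A=\Omega-gg^\top,$$
with transposes taken in $\mathbb R^D$. Then
$$\det(sI-A)=\prod_k(s^2+\omega_k^2)\cdot\Big(1+\sum_k\frac{3\omega_ks}{s^2+\omega_k^2}\Big).$$
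At $s=-\omega_k$, the last factor is at most $1-\frac32<0$. At $s=-10^{2l-1}$, for $0\le l\le m+1$, it is at least $1-6(10^{-1}+10^{-3}+\cdots)>0$. Hence $A$ has $D$ distinct negative eigenvalues.

The matrix $\Omega$ has simple spectrum, and $g$ has a non-zero component along each of its eigenvectors. So $(\Omega,g)$ is controllable, and therefore so is $(A,g)$.

For $z_0\ne0$, write $z_0=\varrho e^{\mathrm i\varphi}$ and $\zeta_k=e^{-\mathrm i\omega_k\varphi}z_k$ for $k\ge1$. These coordinates are well defined because the $\omega_k$ are integers. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define a smooth field $Z$ by
$$Z_0=(1-\varrho^2)z_0,\qquad Z_k=\chi(\varrho)e^{\mathrm i\omega_k\varphi}X_k(\zeta)-(1-\chi(\varrho))z_k .$$
For $\varrho>0$, the equation $\dot z=\Omega z+\epsilon Z(z)$ reads
$$\dot\zeta=\epsilon\big(\chi X(\zeta)-(1-\chi)\zeta\big),\qquad\dot\varphi=1,\qquad\dot\varrho=\epsilon\varrho(1-\varrho^2).\tag{12}$$

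Since $z^\top Z\le C+\varrho^2-\varrho^4-\sum_{k\ge1}|z_k|^2$, there is $R_0\ge3$ with $z^\top Z<0$ for $|z|\ge R_0$. Let $\chi_1:\mathbb R^D\to[0,1]$ be smooth, compactly supported and equal to $1$ for $|z|\le R_0$. Set
$$G_1(z)=Az+\chi_1(z)\big(gg^\top z+\epsilon Z(z)\big).$$

We claim that, for every $\epsilon>0$, the set $\mathcal K_1=\{\frac12\le\varrho\le2,\ |\zeta|\le1\}$ captures $G_1$. On the ball $|z|\le R_0$ we have $G_1=\Omega z+\epsilon Z$, so $\mathcal K_1$ is trapping by (12). For $|z|\ge R_0$,
$$z^\top G_1=-(1-\chi_1)(g^\top z)^2+\epsilon\chi_1\,z^\top Z\le0,$$
with strict inequality where $\chi_1>0$.

Suppose that a bounded entire orbit has a point with $|z|>R_0$. Its norm is monotone at all earlier times, so its backward limit set is an invariant subset of a sphere of radius greater than $R_0$. On that subset $z^\top G_1=0$, hence $\chi_1=0$ and $\dot z=Az$. This is impossible because $A$ is stable.

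All bounded entire orbits thus lie in $|z|\le R_0$. Those with $z_0\ne0$ enter $\mathcal K_1$, by (12). Those with $z_0=0$ satisfy $\frac d{dt}|z|^2=-2\epsilon|z|^2$, so they vanish identically. The eigenvalues at the origin are $\epsilon\pm\mathrm i$ and $-\epsilon\pm\mathrm i\omega_k$ for $k\ge1$. This proves the claim.

### B. Reduction to a Scalar Feedback

We use the classical change of variables by successive Lie derivatives [23]. By controllability, choose $\ell$ with $\ell^\top A^lg=0$ for $0\le l\le D-2$ and $\ell^\top A^{D-1}g=1$. The rows $\ell^\top A^l$, $0\le l<D$, are then linearly independent. With $L$ the derivative along $G_1$, define $y=\Theta(z)$ by
$$\ell^\top A^ly=L^l(\ell^\top z),\qquad0\le l<D .$$

The map $\Theta$ is polynomial in $\epsilon$ with smooth coefficients. It is the identity when $\epsilon=0$, and it is the identity outside the support of $\chi_1$. Fix $\epsilon>0$ so small that $\|D\Theta-I\|\le\frac12$ everywhere. Then $\Theta$ is a diffeomorphism of $\mathbb R^D$, and $\Theta(0)=0$.

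By construction, $\ell^\top A^l(\dot y-Ay)=0$ for $l\le D-2$. These equations define the line spanned by $g$. Therefore
$$\dot y=Ay+\nu(y)\,g,$$
where $\nu$ is smooth and compactly supported, with $\nu(0)=0$.

After a linear change of coordinates, $A=-H$ with $H$ diagonal and positive definite. Multiplying $g$ by a large constant and dividing $\nu$ by it makes $\sup|\nu|$ as small as we wish. Since $\sigma$ is invertible near $0$, we can then write $\nu=\sigma\circ\phi$, with $\phi$ smooth and compactly supported and $\phi(0)=0$. Thus $G_1$ is conjugate to
$$G_2(y)=-Hy+\sigma(\phi(y))\,g,$$
which is captured by the image $\mathcal K_2$ of $\mathcal K_1$.

### C. Making the Argument of the Feedback Linear

We add a coordinate $w$ that tracks $\phi(y)$. Let $\Lambda=\sup|\nabla\phi^\top g|\,\sup|\sigma'|$ and $\lambda=\Lambda+2$. Let $\chi_2:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $M\ge1$, define the compactly supported function
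$$\Psi(y,w)=\chi_2(w/M)\int_0^w\Big[\lambda\phi(y)+\nabla\phi(y)^\top\big(-Hy+\sigma(s)g\big)\Big]ds,$$
and consider the system
$$\dot y=-Hy+\sigma(w)g,\qquad\dot w=-\lambda w+\partial_w\Psi(y,w).\tag{13}$$

The integrand is bounded. Hence $|\partial_w\Psi|\le C$ and $|\partial_w^2\Psi|\le\Lambda+C/M$, with $C$ independent of $M$. Fix $M>\max(C,\ 1+\sup|\phi|)$.

Bounded entire orbits of (13) satisfy $|w|\le C/\lambda<M$. In the strip $|w|<M$,
$$\frac d{dt}\big(w-\phi(y)\big)=-\lambda\big(w-\phi(y)\big).$$
They therefore lie on the graph $w=\phi(y)$, where $\dot y=G_2(y)$. The Jacobian at the origin has the eigenvalues of $DG_2(0)$ together with $-\lambda$.

For $u_0\in(0,1)$, put $u=(w-\phi(y))/u_0$ and $\mathcal K_3=\{y\in\mathcal K_2,\ |u|\le1\}$. In the coordinates $(y,u)$ on $\mathcal K_3$, system (13) differs from $(G_2(y),-\lambda u)$ by $O(u_0)$ in $C^1$. So for small $u_0$, the set $\mathcal K_3$ captures (13). By (12), in the coordinates $(\zeta,\varphi,\varrho,u)$ the field (13) is within $O(u_0)$ of $\hat X$ in $C^1$.

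### D. Convexity and Conclusion

For $\kappa>0$, let $\tilde w=\kappa w$ and
$$\Phi(y,\tilde w)=\tfrac12y^\top Hy+\tfrac\lambda2\tilde w^2-\kappa^2\Psi(y,\tilde w/\kappa).$$
Its Hessian is
$$\begin{pmatrix}H+O(\kappa^2)&O(\kappa)\\O(\kappa)&\lambda-\partial_w^2\Psi\end{pmatrix},\qquad\text{with }\ \lambda-\partial_w^2\Psi\ge1,$$
uniformly on $\mathbb R^{D+1}$. For small $\kappa$, the function $\Phi$ is therefore strongly convex with bounded Hessian.

The field $-\nabla\Phi+\sigma(\tilde w/\kappa)\,(g,0)$ has the form (8). In the coordinates $(y,w)$, it equals (13) plus the term $\kappa^2\nabla_y\Psi$ in the first equation. It is thus a fixed stable linear field plus a uniformly bounded one, and it converges to (13) in $C^1$ as $\kappa\to0$. By Lemma 5, $\mathcal K_3$ captures it for small $\kappa$.

Now apply Proposition 2. Given $\eta'\in(0,\eta]$, choose $u_0$, then $\kappa$, then the accuracy in Proposition 2, so that the three errors total at most $\eta'$ in the coordinates of $\mathcal M$. Let $\mathcal K$ be the image of $\mathcal K_3$ under $(y,w)\mapsto(y,\kappa w)/\delta$, and let $\Pi=(\zeta,\varphi,\varrho,u)$. This proves item 1. Since $\mathcal K$ captures $h$, item 2 follows from Proposition 1.

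For item 3, recall that $\tau$ is bounded below. A window $t_k-t_n\le T$ therefore has bounded length in the time scale of (F1). By (F1) and Lemma 2, on this window $\theta_{k,1}$ is within $o(1)$ of the solution of $\dot x=h(x)$ started at $\theta_{n,1}$. That solution stays in $\mathcal K$, and $t_k-t_n$ is within $o(1)$ of $\epsilon\int\tau$ along it.

With $\epsilon\int\tau$ as the time variable, the $\mathbb B$-component of the solution satisfies $|\dot\zeta-X(\zeta)|\le\eta'/\epsilon$. By Gronwall's inequality, the upper limit in item 3 is at most $(\eta'/\epsilon)\,Te^{T\operatorname{Lip}(X|_{\mathbb B})}$. This is at most $\eta$ when $\eta'$ is small enough. ∎
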